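# Constant-Regret Forecasting against All Egalitarian Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular response to the forecast combination puzzle is to select some of the $M$ available forecasts and average them. Exponential weighting has cumulative regret $O(M)$ against the best such committee at every horizon $T$, but it maintains $2^M-1$ weights. Ridge regression runs in polynomial time, but its regret bound grows as $M\log T$. We give a deterministic polynomial-time algorithm with regret $O(M^{3/2}\sqrt{\log M})$ for every horizon and every bounded data sequence. Under a standard hardness assumption on learning with errors, the exponent $3/2$ is optimal among all polynomial-time forecasting rules, even for independent data generated by a committee. More generally, with time $\exp(M^s)$ per round and horizon $\exp(M^h)$, the optimal exponent is $1+\min\{h,\,1/2,\,1-s\}$.

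*Keywords*: Egalitarian Committees, Forecast Combination Puzzle, Constant Regret, Lattice Reduction, Learning with Errors

*JEL Classification*: C22, C53, C63

## 1 Introduction

Forecasters have long been advised to keep their models simple, because every estimated parameter has a cost. Over $T$ periods, a real parameter typically adds a term of order $\log T$ to the cumulative prediction loss (Rissanen, 1984; Ploberger and Phillips, 2003). A choice among finitely many alternatives is cheaper, since its cost does not grow with $T$ (Vovk, 1990). This accounting, however, treats computation as free.

The distinction matters in forecast combination, where estimates of the optimal weights of Bates and Granger (1969) often lose to a simple average. Diebold and Shin (2019) recommend discarding some forecasters and weighting the rest equally, which replaces continuous estimation by a finite choice. That choice is a hard combinatorial problem. Matsypura, Thompson, and Vasnev (2018) treat it by integer programming. Su (2021) uses mixed integer quadratic programming to form one committee of each size, with weights shrunk toward equality, and pools these $M$ committees by a hedge algorithm. The cumulative regret bound stated there is of order $\sqrt{T\log M}$, relative to those $M$ committees.

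In this paper, we ask how well a decision maker with limited computing time can do against the best of *all* $2^M-1$ equally weighted committees. Two guarantees are classical. Exponential weighting has regret $O(M)$ and takes exponential time (Kivinen and Warmuth, 1999). Ridge regression and its relatives take polynomial time and have regret $O(M\log T)$, even against all convex combinations (Foster, 1991; Vovk, 2001; Azoury and Warmuth, 2001; Hazan, Agarwal, and Kale, 2007). To our knowledge, no polynomial-time method was known to have regret polynomial in $M$ uniformly in $T$. Nor was regret $O(M)$ known to be out of reach for such methods.

We settle both questions, the second under a cryptographic assumption. The *hedge screened committees algorithm* (HSCA) runs in polynomial time and has regret
$$O\big(M\min\{\log (T+1),\ \sqrt{M\log M}\}\big)$$
with no assumption on how the data are generated. Conversely, if learning with errors is as hard as is commonly believed, every polynomial-time rule has worst-case regret
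$$\Omega\big(M\min\{\log T/\log\log T,\ M^{1/2-\varepsilon}\}\big)\qquad\text{for } T\ge M^5 .$$
Thus there is a transition when $\log T$ is about $\sqrt M$. Before it, an efficient decision maker pays almost as much to select a committee as to estimate $M$ unrestricted weights. After it, the cost of selection stops growing.

The algorithm treats committees as points of a lattice. When the data determine an integer linear function of the committee's membership vector with high precision, the algorithm fixes the value of that function and estimates one parameter fewer. Reducing dimension along short dual lattice vectors goes back to Lenstra (1983) and Grötschel, Lovász, and Schrijver (1988). The closest precedent is Jiang (2022), who minimizes a fixed convex function with a rational minimizer. We borrow from that work the idea of tracking a lattice determinant and charging dimension reductions through Minkowski's theorem. Forecasting raises a further difficulty: the objective changes, so a dismissed committee may later become the best one. We show that a dismissed committee is so far behind that a crude algorithm can insure against its return.

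The lower bound follows Kearns and Valiant (1994) in using cryptography to constrain predictors of arbitrary form. Related hardness results concern sparse regression. Zhang, Wainwright, and Jordan (2014) and Gupte, Vafa, and Vaikuntanathan (2024) treat estimators with sparse output, the latter by reductions from lattice problems. Buhai, Ding, and Tiegel (2024) give evidence of a gap in sample complexity without that restriction. Our bound concerns the opposite regime, in which observations far outnumber experts.

Logarithms are natural unless a base is shown, and $C$ denotes a universal constant that may change between occurrences. We write $\triangle^M$ for the probability simplex in $\mathbb R^M$, and $\|v\|_\Sigma^2=v^\top\Sigma v$.

Section 2 sets out the decision problem. Section 3 presents HSCA and its regret bound. Section 4 gives the lower bounds and the optimal exponent. Section 5 concludes. All proofs are in the appendix.

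## 2 The Decision Problem and Its Benchmarks

There are $M\ge2$ experts. In round $t$, they announce $f_t\in[0,1]^M$, the decision maker announces $\hat y_t$, and nature announces $y_t\in[0,1]$. A *committee* is a nonempty set $S\subseteq\{1,\dots,M\}$. It has membership vector $\mathbf 1_S$ and weight vector $u_S=\mathbf 1_S/|S|$. The equal-weight scheme is $\bar u=(1/M,\dots,1/M)^\top$. Define
$$L_T(w)=\sum_{t=1}^T(y_t-f_t^\top w)^2,\qquad \hat L_T=\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad R_T=\hat L_T-\min_S L_T(u_S).$$
The regret $R_T$ is cumulative, so the average regret is $R_T/T$.

A *forecasting rule* is any algorithm, possibly randomized, that computes $\hat y_t$ from $f_t$ and the past. It does not know $T$. A *weighting rule* is a deterministic rule that chooses $w_t\in\triangle^M$ before seeing $f_t$ and announces $f_t^\top w_t$. Our upper bounds are attained by weighting rules, and our lower bounds apply to all forecasting rules.

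A rule runs in *polynomial time* if round $t$ takes $\mathrm{poly}(M,\log t)$ bit operations. It may read as many leading bits of the data as its time permits. The lower bounds allow the larger budget $\mathrm{poly}(M,t)$.

We repeatedly use the following property of the hedge algorithm (Kivinen and Warmuth, 1999; Cesa-Bianchi and Lugosi, 2006, Section 3.3).

**Fact 1.** *Suppose that $\exp(-\ell_t/2)$ is concave on $\triangle^M$ for every $t$, as it is for $\ell_t(w)=(y_t-f_t^\top w)^2$. Average the weight vectors of $N$ strategies, with coefficients proportional to $\exp(-\text{past loss}/2)$. The cumulative loss of this average exceeds that of each strategy by at most $2\log N$.*

Applied to all committees, Fact 1 gives $R_T\le 2M\log2$. Order $M$ is optimal when computation is free (see Remark 2 in the appendix).

## 3 Forecasting with Screened Committees

The method has two stages. At the first, one learner for each committee size runs a ridge regression and gradually dismisses committees. At the second, these learners are hedged together with strategies that insure against the dismissals.

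### 3.1 Screened Committees

Consider the ridge objective with shrinkage toward equal weights, and its matrix of second-order coefficients:
$$Q_t(w)=\|w-\bar u\|_2^2+L_t(w),\qquad \Sigma_t=I+\sum_{\tau\le t}f_\tau f_\tau^\top .$$
Fix a committee size $c$. The learner for this size keeps a set
$$X=x+\Lambda\subseteq\mathbb Z^M,\qquad \Lambda=U\mathbb Z^d,$$
where $U$ is an integer matrix with $d$ independent columns. A committee of size $c$ is *retained* if $\mathbf 1_S\in X$. The feasible weights form the polytope
$$K(X)=\{w\in\triangle^M:\ cw\in x+U\mathbb R^d\},$$
which contains $u_S$ for every retained committee.

For positive definite $\Sigma$, let
$$\omega_\Sigma(\Lambda)=\min_{z\in\mathbb Z^d\setminus\{0\}}z^\top(U^\top\Sigma U)^{-1}z,$$
with value $\infty$ when $d=0$. This quantity does not depend on the basis $U$. It plays the role of the smallest sampling variance of a nonconstant integer-valued linear function on $X$. Approximating it is a shortest vector problem.

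**Fact 2.** *There is an integer constant $C_0$ with the following property. For each $k\ge2$, a deterministic algorithm finds, in any rational lattice of rank $d$, a nonzero vector at most $k^{C_0d/k}$ times as long as a shortest one. Its running time is $2^{C_0k}$ times a polynomial in the input length.*

For $d\ge 2k$, this is slide reduction (Gama and Nguyen, 2008; Aggarwal et al., 2020, Theorem 1.1), with the exact algorithm of Micciancio and Voulgaris (2013) applied to blocks of rank $k$. For $d<2k$, the exact algorithm suffices.

Fix $2\le k\le M$ and put $\gamma=2k^{C_0M/k}$. Fix also integers $B,D\ge1$, a batch length and a dismissal threshold.

> **Algorithm 1: Screening**
>
> *Input:* $X=x+U\mathbb Z^d$, a positive definite matrix $\Sigma$, and $p\in K(X)$.
>
> While $d\ge1$ and $K(X)\ne\emptyset$:
>
> 1. Use Fact 2 to find $z\in\mathbb Z^d$, with entries of greatest common divisor one, such that $z^\top(U^\top\Sigma U)^{-1}z\le\gamma^2\omega_\Sigma(\Lambda)$.
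> 2. If $z^\top(U^\top\Sigma U)^{-1}z\ge 1/(4M^2D)$, leave the loop.
> 3. Let $\xi\in\mathbb R^d$ minimize $\|x+U\xi-cp\|_\Sigma$, and let $r$ be an integer nearest to $z^\top\xi$.
> 4. Replace $X$ by $\{x+U\nu:\nu\in\mathbb Z^d,\ z^\top\nu=r\}$, and update $x$, $U$, $\Lambda$, and $d$.
>
> *Output:* $X$.

Batch $j\ge0$ consists of rounds $jB+1,\dots,(j+1)B$. The learner starts from $X_0=\mathbb Z^M$. In round $t$ of batch $j$ it uses
$$w_t=\arg\min_{w\in K(X_j)}Q_{t-1}(w).$$
Meanwhile it computes $X_{j+1}$ by applying Algorithm 1 to $(X_j,\Sigma_{jB},w_{jB+1})$, spreading the work over the $B$ rounds of the batch. If $K(X_{j+1})$ is empty, the learner *retires*: from batch $j+1$ on it uses $\bar u$ and leaves $X$ unchanged. Every change of $X$ lowers $d$, so there are at most $M$ changes.

**Proposition 1.** *Let $\Gamma=M\log(12M^4\gamma^2BD)$. Let $|S|=c$, and let $\hat L$ be the cumulative loss of the learner for size $c$.*

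*(i) If $\mathbf 1_S\in X_j$, then $\hat L_T-L_T(u_S)\le\Gamma+1$ for every $T$ in batch $j$.*

*(ii) If $\mathbf 1_S\in X_j\setminus X_{j+1}$, then $\hat L_T-L_T(u_S)\le\Gamma+1+B-D$ at $T=(j+1)B$.*

*(iii) On data rounded as in Section A.1, round $t$ takes time $\lceil 2^{C_0k}/B\rceil\,\mathrm{poly}(M,\log t,\log B,\log D)$.*

The learner's lead over a dismissed committee grows linearly in $D$, whereas its regret bound grows only logarithmically in $D$. The second stage exploits this difference.

### 3.2 Hedge Screened Committees Algorithm

Suppose that we have a weighting rule, called the *reserve*, with $R_T\le G$ for all horizons and all data. The integer $G$ may be very large.

> **Algorithm 2: Upgrading a reserve**
>
> 1. Set $D=G+B$, and run the learner of Section 3.1 for each $c=1,\dots,M$.
> 2. For $i=1,\dots,M+1$, let strategy $(c,i)$ follow learner $c$ until the $i$-th change of its set $X$ takes effect. From that round on, the strategy follows a newly started copy of the reserve. Strategy $(c,M+1)$ never switches.
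> 3. Combine the $M(M+1)$ strategies as in Fact 1.

**Proposition 2.** *For all horizons and all data, Algorithm 2 satisfies*
$$R_T\le M\log\big(12M^4\gamma^2B(G+B)\big)+2\log\big(M(M+1)\big)+C .$$

It remains to find a first reserve. Exponential weighting over all committees serves if it is updated slowly enough.

**Proposition 3.** *There is a polynomial-time weighting rule with $R_T\le CM2^M$ for all horizons and all data.*

HSCA is defined as follows. Upgrade the rule of Proposition 3 by Algorithm 2, and then upgrade the result once more. Combine this rule, as in Fact 1, with the equal-weight scheme and with the unscreened ridge rule $w_t=\arg\min_{\triangle^M}Q_{t-1}$.

**Theorem 1.** *Let $2\le k\le M$ and $1\le B\le2^{C_0k}$. HSCA takes time $\lceil2^{C_0k}/B\rceil\,\mathrm{poly}(M,\log t)$ in round $t$. For all horizons and all data,*
$$R_T\le CM\min\Big\{\log(T+1),\ \log B+\frac Mk\log k\Big\}\qquad\text{and}\qquad \hat L_T\le L_T(\bar u)+C .$$
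*In particular, with $k=\lceil\sqrt{M\log M}\rceil$ and $B=2^{C_0k}$, HSCA runs in polynomial time and*
$$\sup_T R_T\le CM^{3/2}\sqrt{\log M}.$$

The exponent comes from balancing two costs. A more thorough screening takes $2^{O(k)}$ rounds, and waiting for it costs about $Mk$. A less thorough one overlooks short vectors, which costs about $M^2/k$.

Because the bound is free of $T$ and is attained by a weighting rule, it extends to delayed outcomes, shocks of unknown size, and other losses.

**Corollary 1.** *The following guarantees are attained by running polynomial-time HSCA on rescaled data.*

*(i) Let $f_t$ and $y_t$ be arbitrary real data, with $y_t$ revealed only before round $t+l$. Put $\bar B_T=\max_{t\le T,\,i\le M}(y_t-f_{t,i})^2$. Without knowing $\bar B_T$, the decision maker can ensure $R_T\le C\,l\,\bar B_T\,M^{3/2}\sqrt{\log M}$.*

*(ii) Let $\ell_t$ be differentiable losses on $\triangle^M$ with $\exp(-\alpha\ell_t)$ concave, where $\alpha>0$. Suppose that at every point, any two partial derivatives of $\ell_t$ differ by at most $H$. Given $\alpha$, $H$, and gradient feedback, the decision maker can ensure*
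$$\sum_{t\le T}\ell_t(w_t)-\min_S\sum_{t\le T}\ell_t(u_S)\le C(H+1/\alpha)M^{3/2}\sqrt{\log M}.$$

## 4 The Limits of Efficient Forecasting

A *committee model* is a law under which the pairs $(f_t,y_t)$ are independent and identically distributed, and $\mathbb E[y_t\mid f_t]=f_t^\top u_S$ for some committee $S$. In such a model the egalitarian specification is exactly correct.

We use the learning with errors problem of Regev (2009). Let $q$ be prime. An instance of $\mathrm{LWE}(n,q,m)$ consists of a uniformly random $A\in\mathbb Z_q^{(n+m)\times n}$ and a vector $b\in\mathbb Z_q^{n+m}$, drawn in one of two ways.

- In the *null* case, $b$ is uniform and independent of $A$.
- In the *planted* case, $b=A\zeta+e \bmod q$. Here $\zeta$ is uniform, and the entries of $e$ are independent $N(0,n)$ variables rounded to the nearest integer.

A test *solves* the problem if its acceptance probabilities in the two cases differ by at least $1/2$.

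**Assumption 1.** *Let $a,a'>0$ and $a+a'<1$. For all sufficiently large $n$, no Boolean circuit of size $\exp(n^{a'})$ solves $\mathrm{LWE}(n,q,m)$ for any $m$ and any prime $q\le\exp(n^a)$.*

For $q$ near $\exp(n^a)$, the best known attacks use block lattice reduction, which originates with Schnorr (1987), and take time $\exp(n^{1-a+o(1)})$. Assumption 1 says that this exponent cannot be lowered. The reduction itself needs no assumption.

**Proposition 4.** *Let $n$ be sufficiently large, and let $q\ge101$ be prime. Put*
$$J=\lceil\log_2(2n^2)\rceil,\qquad m=\Big\lfloor\frac{M}{6(J+1)}\Big\rfloor,\qquad \kappa=\lfloor\log_2q\rfloor,\qquad T_0=200M^4n^4q^2 .$$
*Suppose that $m\ge n$ and $M\le e^{n/4}$. Suppose also that, for some $T\ge T_0$, a forecasting rule has $\mathbb E R_T\le m\kappa/100$ in every committee model. Then $\mathrm{LWE}(n,q,m)$ is solved by a randomized test whose running time is polynomial in $T_0$ and in the time taken by the first $T_0$ rounds of the rule.*

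The reduction hides a committee, which is described by $M$ bits, behind $m$ conditional means that appear to contain $\kappa$ random bits each. A rule that cannot see through this appearance must pay to learn all $m\kappa$ bits.

**Theorem 2.** *Suppose that Assumption 1 holds. There is a universal $c_0>0$ with the following property. Fix $\varepsilon\in(0,1/2)$ and a forecasting rule that takes time $\mathrm{poly}(M,t)$ in round $t$. For all sufficiently large $M$ and all $T\ge M^5$, there is a committee model in which*
$$\mathbb E R_T\ge c_0M\min\Big\{\frac{\log T}{\log\log T},\ M^{1/2-\varepsilon}\Big\}.$$

**Remark 1.** The unscreened ridge rule has regret at most $1+M\log(T+1)$ against every convex combination. Hence, for $M^5\le T\le\exp(M^{1/2-\varepsilon})$, knowing that the true weights are egalitarian improves this guarantee by at most a factor $O(\log\log T)$ for any efficient rule.

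The two bounds also determine the value of additional computing time. For $s\in[0,1)$ and $h>0$, consider rules that take time $\exp(M^s)\,\mathrm{poly}(M,\log t)$ in round $t$. Let $\rho(s,h)$ be the infimum of those $\rho$ for which some such rule has worst-case expected regret $O(M^\rho)$ at $T=\lfloor\exp(M^h)\rfloor$.

**Theorem 3.** *Under Assumption 1,*
$$\rho(s,h)=1+\min\{h,\ 1/2,\ 1-s\}.$$

At long horizons, extra time therefore does not lower the exponent until the budget per round reaches about $\exp(\sqrt M)$. Beyond that point, the exponent falls linearly to its statistical value of one.

Finally, the classical bound $O(M)$ is ruled out by a worst-case assumption about polynomial time alone.

**Corollary 2.** *Suppose that a rule taking time $\mathrm{poly}(M,t)$ in round $t$ has $\mathbb E R_T=O(M)$, uniformly over horizons and committee models. Then a polynomial-time quantum algorithm approximates the length of a shortest vector in every $n$-dimensional lattice within a factor $n^{O(1)}$.*

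## 5 Conclusion

A decision maker can match the best egalitarian committee in polynomial time, up to a cumulative loss that does not depend on the horizon. Under Assumption 1, the smallest attainable loss of this kind has exponent $3/2$ in the number of experts, compared with exponent one when computation is free.

These results are asymptotic and concern the worst case. HSCA has a running time of high polynomial degree, and its bound improves on that of ridge regression only at very long horizons. The hard instances are artificial and use committees with about $M/2$ members, so they do not show that selection is difficult in any particular survey. We leave open the factor $\log\log T$ in Theorem 2 and the exact lower-order factor multiplying $M^{3/2}$.

## Appendix A: Technical proofs

### A.1 Numerical conventions

Each rule rounds the data of its $t$-th round to dyadic numbers in $[0,1]$, with error at most $t^{-2}$. It outputs a dyadic point of $\triangle^M$ within $\ell_1$-distance $t^{-2}$ of the prescribed weight vector. Each number then has $O(\log(Mt))$ bits. Each loss changes by $O(t^{-2})$, so all cumulative losses change by $O(1)$.

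The coefficients in Fact 1 can be computed to this accuracy in polynomial time, after the smallest cumulative loss is subtracted from all of them. We analyze the exact rules and absorb these errors into $C$.

### A.2 Proof of Proposition 1

Write $\det_\Sigma(\Lambda)=\det(U^\top\Sigma U)$, with value one in rank zero.

**Lemma 1.** *Let $\Lambda'$ be the intersection of $\Lambda$ with a linear subspace, and let $r=\operatorname{rank}\Lambda-\operatorname{rank}\Lambda'\ge1$. Then*
$$\det\nolimits_\Sigma(\Lambda)\le\det\nolimits_\Sigma(\Lambda')\,\big(M/\omega_\Sigma(\Lambda)\big)^r .$$

*Proof.* Extend a basis of $\Lambda'$ to a basis $U$ of $\Lambda$. Let $W$ be the lower right $r\times r$ block of $(U^\top\Sigma U)^{-1}$. The Schur complement formula gives
$$\det W=\det\nolimits_\Sigma(\Lambda')/\det\nolimits_\Sigma(\Lambda).\tag{A.1}$$
By Minkowski's theorem, some nonzero $z\in\mathbb Z^r$ satisfies $z^\top Wz\le r(\det W)^{1/r}$. Padding $z$ with zeros shows that $z^\top Wz\ge\omega_\Sigma(\Lambda)$. Since $r\le M$, the claim follows. ∎

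**Lemma 2.** *Let Algorithm 1 map $(X,\Sigma,p)$ to $X'=x'+\Lambda'$.*

*(a) If $|S|=c$, $\mathbf 1_S\in X$, and $\|u_S-p\|_\Sigma^2\le D$, then $\mathbf 1_S\in X'$.*

*(b) If $K(X')\neq\emptyset$, then $\omega_\Sigma(\Lambda')\ge1/(4M^2\gamma^2D)$.*

*Proof.* Consider an iteration that reaches step 3, and suppose that $\mathbf 1_S=x+U\nu$ at its start. The point $x+U\xi$ is the $\Sigma$-orthogonal projection of $cp$ on $x+U\mathbb R^d$. Hence
$$\|U(\nu-\xi)\|_\Sigma\le\|\mathbf 1_S-cp\|_\Sigma\le M\sqrt D .$$
By the Cauchy–Schwarz inequality and step 2, $|z^\top\nu-z^\top\xi|<1/2$. The integer $z^\top\nu$ must therefore equal $r$. Induction over the iterations proves (a).

In case (b), the loop ends either with $d=0$ or at step 2. The first possibility gives $\omega_\Sigma(\Lambda')=\infty$. The second gives the stated bound by step 1. ∎

**The loss of the learner.** If $p$ minimizes $Q_t$ on a closed convex set $K$, the first-order condition gives
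$$Q_t(w)\ge Q_t(p)+\|w-p\|^2_{\Sigma_t}\qquad\text{for all } w\in K.\tag{A.2}$$
Let $t$ belong to a batch $j$ before retirement. Write $X_j=x_j+\Lambda_j$, and let $U_j$ be a basis of $\Lambda_j$. Set $\mu_0=0$ and
$$\mu_t=\min_{K(X_j)}Q_t,\qquad e_t=y_t-f_t^\top w_t,\qquad \lambda_t=f_t^\top U_j(U_j^\top\Sigma_{t-1}U_j)^{-1}U_j^\top f_t,$$
with $\lambda_t=0$ in rank zero.

The feasible sets decrease, so $Q_{t-1}(w_t)\ge\mu_{t-1}$. Every feasible $w$ has the form $w_t+U_j\xi$. Thus (A.2) yields
$$\mu_t\ge\mu_{t-1}+\min_\xi\Big\{\|U_j\xi\|_{\Sigma_{t-1}}^2+(e_t-f_t^\top U_j\xi)^2\Big\}=\mu_{t-1}+\frac{e_t^2}{1+\lambda_t}.$$
We have $e_t^2\le1$ and $\lambda/(1+\lambda)\le\log(1+\lambda)$. Summing, we obtain, for every $T$ before retirement,
$$\hat L_T\le\mu_T+\sum_{t\le T}\log(1+\lambda_t).\tag{A.3}$$

**The sum in (A.3) is at most $\Gamma$.** Let batch $j$ precede retirement, and put $\tau=\max\{j-1,0\}B$. Then
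$$\omega_{\Sigma_\tau}(\Lambda_j)\ge1/(4M^2\gamma^2D).$$
For $j\ge1$ this is Lemma 2(b), and for $j=0$ it follows from $\omega_I(\mathbb Z^M)=1$.

If $\tau\le t\le(j+1)B$, then $\Sigma_t\preceq\Sigma_\tau+2BM\,I\preceq3BM\,\Sigma_\tau$. Consequently,
$$M/\omega_{\Sigma_t}(\Lambda_j)\le12M^4\gamma^2BD=e^{\Gamma/M}.\tag{A.4}$$

For $t$ in batch $j$, the matrix determinant lemma gives $1+\lambda_t=\det_{\Sigma_t}(\Lambda_j)/\det_{\Sigma_{t-1}}(\Lambda_j)$. Let $T$ lie in batch $j^*$. Telescoping within batches and using $\det_I(\mathbb Z^M)=1$, we find
$$\sum_{t\le T}\log(1+\lambda_t)=\log\det\nolimits_{\Sigma_T}(\Lambda_{j^*})+\sum_{j<j^*}\log\frac{\det_{\Sigma_{(j+1)B}}(\Lambda_j)}{\det_{\Sigma_{(j+1)B}}(\Lambda_{j+1})}.$$
Each $\Lambda_{j+1}$ is the intersection of $\Lambda_j$ with a subspace. Apply Lemma 1 and (A.4) to every term, taking $\Lambda'=\{0\}$ in the first. Each term is at most $\Gamma/M$ times the corresponding difference of ranks, and these differences sum to $M$. Therefore
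$$\hat L_T\le\mu_T+\Gamma.\tag{A.5}$$

**Parts (i) and (ii).** If $\mathbf 1_S\in X_j$, then $u_S\in K(X_j)$, so the learner has not retired. For $T$ in batch $j$, we have $\mu_T\le Q_T(u_S)\le L_T(u_S)+1$. Together with (A.5), this proves (i).

For (ii), put $p=w_{jB+1}$. Lemma 2(a) implies $\|u_S-p\|_{\Sigma_{jB}}^2>D$. By (A.2) and (A.5),
$$L_{jB}(u_S)+1\ge Q_{jB}(u_S)\ge Q_{jB}(p)+D\ge\mu_{jB}+D\ge\hat L_{jB}-\Gamma+D .$$
The next $B$ rounds raise $\hat L-L(u_S)$ by at most $B$. This proves (ii).

**Part (iii).** For step 1 of Algorithm 1, factor $(U^\top\Sigma U)^{-1}=P^\top\operatorname{diag}(\delta_i)P$ with $P$ rational and unit triangular. Replace each $\delta_i$ by a power of four in $[\delta_i,4\delta_i)$. The result is the Gram matrix of a rational basis, and it is within a factor four of the original form. Apply Fact 2, and divide the resulting coefficient vector by the greatest common divisor of its entries. This gives the factor $\gamma^2$.

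The other operations are rational linear algebra, the solution of one linear Diophantine equation, linear programming, and exact convex quadratic programming. All take polynomial time in their input length (Grötschel, Lovász, and Schrijver, 1988; Kozlov, Tarasov, and Khachiyan, 1980). The coefficients of $Q_t$ have $O(\log(Mt))$ bits, apart from the fixed rational terms involving $\bar u$. It remains to keep the description of $X$ short.

Consider an execution of step 4 up to round $t$, and let $\Lambda'$ be the new lattice. By (A.1) with $r=1$ and the identity matrix,
$$\frac{\det_I(\Lambda')}{\det_I(\Lambda)}=z^\top(U^\top U)^{-1}z\le(1+tM)\,z^\top(U^\top\Sigma U)^{-1}z\le1+tM .$$
Thus $\det_I(\Lambda)\le(1+tM)^M$ throughout.

After each such step, we reduce $U$ by the algorithm of Lenstra, Lenstra, and Lovász (1982). The product of its column lengths is then at most $2^{M^2}\det_I(\Lambda)^{1/2}$. Each length is at least one, so $U$ has $\mathrm{poly}(M,\log t)$ bits.

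If $K(X)\ne\emptyset$, the affine hull of $X$ is within distance $M$ of the origin. Subtract from $x$ the lattice vector obtained by rounding the $U$-coordinates of its orthogonal projection on $U\mathbb R^d$. Then $\|x\|_2$ is at most $M$ plus the sum of the column lengths. If $K(X)=\emptyset$, the computation ends.

One screening has at most $M$ iterations, so it takes time $2^{C_0k}\mathrm{poly}(M,\log t,\log D)$. Dividing this work among $B$ rounds proves (iii). ∎

### A.3 Proof of Proposition 2

Fix a committee $S$ of size $c$, and a horizon $T$ in batch $j^*$. If learner $c$ has $\mathbf 1_S\in X_{j^*}$, then strategy $(c,M+1)$ has regret at most $\Gamma+1$ against $S$, by Proposition 1(i).

Otherwise $\mathbf 1_S\in X_j\setminus X_{j+1}$ for some $j<j^*$. Let this be the $i$-th change of $X$. By Proposition 1(ii), strategy $(c,i)$ has regret at most $\Gamma+1+B-D$ against $S$ up to round $(j+1)B$. Its reserve adds at most $G$ afterwards. Since $D=G+B$, the total is again at most $\Gamma+1$. Fact 1 completes the proof. ∎

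### A.4 Proof of Proposition 3

Use batches of length $2^M$, and let $\bar\ell_j(w)$ be the average loss of $w$ in batch $j$. The function $\exp(-\bar\ell_j/2)$ is a geometric mean of positive concave functions, so it is concave. Throughout batch $j$, use the weight vector $\sum_S\pi_j(S)u_S$, where
$$\pi_j(S)\propto\exp\Big(-\tfrac12\sum_{i<j,\ i\equiv j\ (\mathrm{mod}\ 2)}\bar\ell_i(u_S)\Big).$$
This interleaving is the usual device for delayed feedback (Weinberger and Ordentlich, 2002), which Su (2021) also uses.

Apply Fact 1 separately to the odd and even batches. The regret over complete batches is at most $2\cdot2^M\cdot2\log(2^M)$. An incomplete batch adds at most $2^M$.

In the first two batches the weight vector is $\bar u$, by symmetry. For $j\ge2$, it depends only on batches up to $j-2$, and so it can be computed during batch $j-1$. The exponent is a stored quadratic function of $u_S$. One pass over the committees finds its maximum, and a second accumulates the weighted sum. The work is $2^M\mathrm{poly}(M,\log t)$, spread over $2^M$ rounds. ∎

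### A.5 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Both $\log\gamma$ and $\log B$ are $O(M)$. By Propositions 2 and 3, the first upgrade has regret at most $CM^2$. The second therefore has regret at most
$$CM\log(M\gamma B)\le CM\big(\log B+(M/k)\log k\big),$$
where we used $\log M\le C(M/k)\log k$ for $2\le k\le M$.

For the unscreened ridge rule, (A.3) holds with $X_j=\mathbb Z^M$ for all $j$. Since $\operatorname{tr}\Sigma_T\le M(T+1)$, every $w\in\triangle^M$ satisfies
$$\hat L_T-L_T(w)\le1+\log\det\Sigma_T\le1+M\log(T+1).$$
The final combination of three rules costs $2\log3$, which proves both loss bounds.

Each upgrade runs $M$ learners and at most $M^2$ copies of its reserve, and $\log D=O(M)$ in both upgrades. The time bound thus follows from Propositions 1(iii) and 3. ∎

*Corollary 1.* Let $G=CM^{3/2}\sqrt{\log M}$ be the bound of Theorem 1.

For (i), first take $l=1$, and let $v_t$ be the vector of errors $y_t-f_{t,i}$. Maintain a scale $\sigma$, initially zero, and use $\bar u$ while it is zero. Whenever $\|v_t\|_\infty>\sigma$, reset $\sigma$ to the least integer power of two that is at least $\|v_t\|_\infty$, and restart HSCA in the next round. In the other rounds with $\sigma>0$, feed HSCA the outcome $1/2$ and the forecasts $1/2-v_{t,i}/(2\sigma)$.

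Against any committee, the run at scale $\sigma$ has regret at most $4\sigma^2G$. The round that initiates this scale costs at most $\sigma^2$. The scales at least double and never exceed $2\bar B_T^{1/2}$, so their squares sum to at most $16\bar B_T/3$. For general $l$, run a separate copy on each residue class of rounds modulo $l$.

For (ii), we use the quadratic surrogate of Hazan, Agarwal, and Kale (2007). Put $\eta=\min\{\alpha,1/(2H)\}$, $g_t=\nabla\ell_t(w_t)$, and $a_t=\eta g_t^\top(w_t-u_S)\in[-1/2,1/2]$. Concavity of $\exp(-\eta\ell_t)$ gives
$$\eta\big(\ell_t(w_t)-\ell_t(u_S)\big)\le\log(1+a_t)\le a_t-a_t^2/4 .$$
Feed HSCA the outcome $0$ and the forecasts $1/2+\eta(g_{t,i}-g_t^\top w_t)/4\in[0,1]$. Its regret against $S$ in this round is $1/4-(1/2-a_t/4)^2=(a_t-a_t^2/4)/4$. The regret in the original losses is therefore at most $4G/\eta$. ∎

### A.6 Proof of Proposition 4

We begin with a statistical lemma, in the spirit of the redundancy lower bounds of Rissanen (1984) and Merhav and Feder (1995).

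**Lemma 3.** *Let $m\ge1$ and $q\ge2$ be integers. Let $\kappa=\lfloor\log_2q\rfloor$, $0<g\le1/(4q)$, and $T_0\ge400m^2/g^2$. Fix $F_1,\dots,F_m\in[0,1]^M$. Draw $\beta$ uniformly from $\{0,\dots,q-1\}^m$, and put $\theta_i=1/2+g\beta_i$. In each round, independently draw a uniform state $i_t\in\{1,\dots,m\}$, set $f_t=F_{i_t}$, and draw $y_t\sim\mathrm{Bernoulli}(\theta_{i_t})$.*

*For any forecasting rule, let $p_t$ be the projection of $\hat y_t$ on $[1/4,3/4]$, and let $V=\sum_{t\le T_0}(p_t-\theta_{i_t})^2$. Then*
$$\Pr(V\le m\kappa/10)\le0.01+e^{-0.07m\kappa}.$$

*Proof.* Condition on the rule's random bits. Let $P_\beta$ be the law of the history $(i_t,y_t)_{t\le T_0}$ given $\beta$, and write $V_\beta$ for the corresponding statistic.

The estimator $(m/T_0)\sum_t\mathbf 1\{i_t=i\}y_t$ has mean $\theta_i$ and variance at most $m/T_0$. Rounding it to the grid of possible values of $\theta_i$ defines an estimator $\hat\beta$. Chebyshev's inequality and a union bound give
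$$P_\beta(\hat\beta\ne\beta)\le4m^2/(T_0g^2)\le0.01 .$$

Let $P_*$ be the law under which the states are uniform and $y_t\sim\mathrm{Bernoulli}(p_t)$. This law does not depend on $\beta$. The likelihood ratio $Z_\beta=dP_\beta/dP_*$ is a product over rounds. Given the past and $i_t$, its $t$-th factor has second moment under $P_*$ equal to
$$1+\frac{(\theta_{i_t}-p_t)^2}{p_t(1-p_t)}\le\exp\Big(\frac{16}3(\theta_{i_t}-p_t)^2\Big).$$
Iterated conditioning gives $\mathbb E_*[Z_\beta^2e^{-16V_\beta/3}]\le1$. By the Cauchy–Schwarz inequality,
$$P_\beta\big(V_\beta\le m\kappa/10,\ \hat\beta=\beta\big)\le e^{4m\kappa/15}\,P_*(\hat\beta=\beta)^{1/2}.$$
The probabilities $P_*(\hat\beta=\beta)$ sum to one. The average of their square roots is therefore at most $q^{-m/2}\le2^{-m\kappa/2}$. Since $(\log2)/2-4/15>0.07$, the lemma follows. ∎

**Remark 2.** Take $q=2$, $m=\lfloor M/2\rfloor$, and $g=1/(2m)$. Let expert $i\le m$ forecast $1$ in state $i$, and let all other forecasts be $1/2$. Every $\beta$ then corresponds to a committee of size $m$. Lemma 3 and (A.7) below show that, for large $M$, every rule has worst-case regret $\Omega(M)$, whatever its running time.

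**The test.** We first remove $\zeta$ by the normal-form transformation of Applebaum, Cash, Peikert, and Sahai (2009). Split $(A,b)$ into its first $n$ rows $(A_0,b_0)$ and its last $m$ rows $(A_1,b_1)$. Reject if $A_0$ is singular modulo $q$, which has probability at most $1/(q-1)\le0.01$. Otherwise set
$$\Psi=-A_1A_0^{-1}\bmod q,\qquad \beta=b_1+\Psi b_0\bmod q,$$
with entries in $\{0,\dots,q-1\}$. Define the real $m\times(n+2m)$ matrix
$$\Phi=\big[\ \Psi/q\ \ \ I/q\ \ \ -I\ \big],$$
whose entries lie in $[-1,1]$.

Put $N=2^J$, $c=\lfloor M/2\rfloor$, and $g=1/(2cNq)$. Let $d_r=2^r$ for $0\le r<J$, and let $d_J=-N$. Every integer in $[-N,N)$ is the sum of a subset of $d_0,\dots,d_J$.

For each column $j$ of $\Phi$ and each $r\in\{0,\dots,J\}$, create an expert $(j,r)$ whose forecast in state $i$ is
$$F_{i,(j,r)}=\frac12+\frac{\Phi_{ij}d_r}{2N}\in[0,1].$$
There are $(n+2m)(J+1)\le3m(J+1)\le c$ such experts. The remaining experts, of whom there are at least $c$, always forecast $1/2$.

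The test simulates the experiment of Lemma 3 with these $F_i$, $\beta$, and $g$. It accepts if $V\le m\kappa/10$. The conditions of the lemma hold, because $N<4n^2$ and $m\le M/6$ imply $400m^2/g^2\le T_0$. The simulation needs only $\Psi$ and $\beta$, and it has the stated running time. Approximating its random draws by fair bits changes each acceptance probability by at most $0.01$.

**The null case.** Given $A$ with $A_0$ nonsingular, the vectors $F_i$ are fixed and $\beta$ is uniform. By Lemma 3, the exact test accepts with probability at most $0.02$ for large $n$.

**The planted case.** Split $e$ into $(e_0,e_1)$ in the same way as $b$. Then $\beta=\Psi e_0+e_1-qz$ for some $z\in\mathbb Z^m$. Stacking $e_0$, $e_1$, and $z$ into one vector $v$, we obtain the identity of real vectors
$$\Phi v=\beta/q.\tag{A.6}$$
Except with probability $2(n+m)e^{-n/2}\le0.01$, we have $\|e\|_\infty\le n$. On this event, $\|z\|_\infty\le n^2+n/q+1<N$. Each entry $v_j$ is then the sum of $d_r$ over some index set $I_j$.

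Let $S$ consist of the experts $(j,r)$ with $r\in I_j$, together with enough constant experts to make $|S|=c$. By (A.6),
$$F_i^\top u_S=\frac12+\frac{(\Phi v)_i}{2cN}=\frac12+g\beta_i=\theta_i .$$
Conditionally on the instance, the simulated data thus follow a committee model.

In any committee model, $y_t-f_t^\top u_S$ has mean zero given the past, $f_t$, and the rule's random bits. Hence
$$\mathbb E R_T\ge\mathbb E\big[\hat L_T-L_T(u_S)\big]=\mathbb E\sum_{t\le T}(\hat y_t-f_t^\top u_S)^2\ge\mathbb E V.\tag{A.7}$$
The last step uses $T\ge T_0$ and $\theta_i\in[1/4,3/4]$.

By hypothesis, $\mathbb EV\le m\kappa/100$. Markov's inequality bounds the conditional probability of rejection by $0.1$. The exact test therefore accepts with probability at least $0.88$. After the sampling error is included, the two acceptance probabilities still differ by more than $1/2$. ∎

### A.7 Proofs of Theorems 2 and 3 and Corollary 2

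A randomized test yields a circuit of size polynomial in its running time, by fixing its parameters and a best choice of random bits. The primes used below exist by Bertrand's postulate.

*Theorem 2.* Put
$$a=\frac12-\frac\varepsilon4,\qquad x=\min\Big\{\frac{\log T}{20},\ M^{(1-\varepsilon)/2}\Big\},\qquad n=\lceil x^{1/a}\rceil,$$
and choose a prime $q\in[e^x/2,e^x]$. Then $q\le\exp(n^a)$.

The following statements hold for large $M$, uniformly in $T\ge M^5$. First, $\log M\le4x$ and $n\ge x^2$, so $M\le e^{n/4}$. Second, $n\le2M^{(2-2\varepsilon)/(2-\varepsilon)}$, so $m\ge n$. Third,
$$T_0\le M^4e^{4x}\le\min\{T,\ e^{20x}\}.$$

Suppose that $\mathbb ER_T\le m\kappa/100$ in every committee model. Proposition 4 then gives a circuit of size $e^{O(x)}\le\exp(n^{1/2})$ that solves $\mathrm{LWE}(n,q,m)$. Since $a+1/2<1$, this contradicts Assumption 1.

Because $\log n\le3\log x$ and $\kappa\ge x$ for large $M$, some committee model satisfies
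$$\mathbb ER_T>\frac{m\kappa}{100}\ge\frac{Mx}{C\log x}.$$
Substituting the two possible values of $x$ proves the theorem. ∎

*Theorem 3.* For the upper bound, use the polynomial-time version of HSCA if $s\le1/2$. If $s>1/2$, apply Theorem 1 with $B=1$ and $k=\lfloor M^s/C_0\rfloor$. This gives regret $O(M\min\{M^h,\ M^{1-s}\log M\})$ within the time budget.

For the lower bound, fix $0<a<\min\{h,1/2,1-s\}$. For every sufficiently small $\delta>0$, we can choose $a'$ with
$$\max\{a,\ s/(1-\delta)\}<a'<1-a .$$
Take $n=\lceil M^{1-\delta}\rceil$ and a prime $q\in[\exp(n^a)/2,\exp(n^a)]$.

For large $M$, the parameter conditions of Proposition 4 hold, and $T_0=\exp(O(n^a))\le\lfloor\exp(M^h)\rfloor$. The resulting circuit has size $\exp(O(n^a+M^s))\le\exp(n^{a'})$. Assumption 1 therefore forces worst-case expected regret of at least
$$\frac{m\kappa}{100}\ge\frac{M^{1+a(1-\delta)}}{C\log M}.$$
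Let $\delta$ tend to zero, and then let $a$ tend to $\min\{h,1/2,1-s\}$. ∎

*Corollary 2.* Suppose that the regret is at most $KM$, where $K\ge1$. Given $n$, set $M=6n(J+1)$, so that $m=n$. Choose a prime $q$ with $\lfloor\log_2q\rfloor=\lceil600K(J+1)\rceil$. Then $KM\le m\kappa/100$, and both $q$ and $T_0$ are polynomial in $n$. Proposition 4 solves $\mathrm{LWE}(n,q,n)$ in polynomial time.

Regev (2009, Theorem 1.1 and Section 4) considers a prime modulus $q=n^{O(1)}$ and rounded Gaussian errors of standard deviation $\alpha q/\sqrt{2\pi}$, where $\alpha<1$ and $\alpha q>2\sqrt n$. He shows that a polynomial-time test for this problem yields a polynomial-time quantum algorithm that approximates the shortest vector length in every $n$-dimensional lattice within $\tilde O(n/\alpha)$. Here $\alpha q=\sqrt{2\pi n}$, so his theorem applies and the factor is polynomial in $n$. ∎
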